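# Averaging Cannot Replace Client Selection in Federated Multi-Sequence Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients have heterogeneity $\tau$, federated methods for nonconvex and nested problems reach an $\epsilon$-stationary point in $O(\tau\Delta/\epsilon)$ rounds, against $T=L\Delta/\epsilon$ rounds for gradient descent. They do so by adopting the local iterate of one selected client. Practical systems average over many clients, and it has been open whether the speedup survives. We prove that it does not. Every protocol that sees only inverse-polynomially accurate averages needs $\Omega(T/\log(TL/\tau))$ rounds, whatever the clients compute and however long their messages are. This holds even on problems that each client can solve alone. An averaged version of FedMSA needs $O(1+T/\log(2L/\tau))$ rounds, so the bound is tight up to a constant when $\tau/L$ is polynomially small. The hard problems have very large dimension. In polynomial dimension we prove a similar separation in the number of coupled sequences, which also covers exact sums protected by Gaussian noise.

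## 1 Introduction

Multi-sequence stochastic approximation (MSA) [21] solves systems of equations in which each inner variable is determined by the preceding one. It includes nonconvex minimization, bilevel optimization (BLO) and multi-level compositional optimization (MCO). In its federated form, client $m\in[M]$ holds mappings $P^m,S^{m,1},\dots,S^{m,N}$. The goal is to find $u=(x,z^1,\dots,z^N)$, with $z^0=x$, such that

$$
P(u):=\frac1M\sum_m P^m(u)=0,\qquad S^n(z^{n-1},z^n):=\frac1M\sum_m S^{m,n}(z^{n-1},z^n)=0,\quad n\in[N].\tag{Fed-MSA}
$$

Let $L$ be the Lipschitz constant of the mappings, $\Delta$ the initial gap, and $\tau$ the Lipschitz constant of a client's deviation from the mean. For $N=0$, local updates reduce the number of rounds from $T=L\Delta/\epsilon$ to $O(1+\tau\Delta/\epsilon)$ [10, 17, 19]. Tarzanagh, Li, Sharma and Oymak [22] proposed FedMSA to obtain this dependence for general $N$.

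**Challenge of Averaging Local Updates.** In these guarantees, the next server model is the local iterate of a *single* client. Federated systems normally average over many clients [15], and secure aggregation [3] and client-level privacy [16] are designed to conceal individual updates. The authors of [22] conjecture that their result extends to more than one selected client. Jiang, Rodomanov and Stich [10] leave open whether standard averaging is effective for nonconvex objectives when all clients use the same solver.

An average of good points can be a bad point, but this alone does not decide the question. Clients could regularize, break ties with shared randomness, or send Hessians and entire trajectories. We show that no such device recovers the speedup.

**Contributions:**

- **A Lower Bound for All Averaging Protocols.** Similarity saves at most a logarithmic factor (Theorem 3.1). The bound extends to exact averaging for Lipschitz algorithms, including FedMSA with all clients selected (Corollary 3.1).
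- **A Matching Algorithm.** Averaged FedMSA with logarithmically many local steps attains the logarithmic saving for every fixed $N$ (Theorem 3.2).
- **Polynomial Dimension and Privacy.** With $N$ sequences, averaging and private protocols need $\tilde\Omega(N)$ rounds on problems that any one client can solve alone (Theorem 3.3).

| Aggregation | Source | Rounds |
|---|---|---|
| One selected client | [10, 19, 22] | $O(1+\tau T/L)$ |
| Any, with zero-respecting updates | [19] | $\Omega(\tau T/L)$ |
| Averaging | Gradient descent | $O(T)$ |
| Averaging | **Theorem 3.2** | $O(1+T/\log(2L/\tau))$ |
| Averaging | **Theorem 3.1** | $\Omega(T/\log(TL/\tau))$ |

*Table 1: Dimension-free round complexity for fixed $N$ and conditioning. Averages have inverse-polynomial precision.*

## 2 Our Setting and Algorithm

Write $\mathcal M^m=(P^m,S^{m,1},\dots,S^{m,N})$ and let $\mathcal M$ be the mean. Let $z^{n,*}(z^{n-1})$ be the zero of $S^n(z^{n-1},\cdot)$, and let $Z^*(x)$ be obtained by composing these maps. As in the analysis of [22], $P(x,Z^*(x))=\nabla f(x)$ for some $f$, and we measure

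$$
\mathcal E(u)=\|\nabla f(x)\|^2+L^2\sum_{n=1}^N\|z^n-z^{n,*}(z^{n-1})\|^2 .
$$

Each client knows its own mappings exactly.

**Definition 2.1.** An *averaging protocol with precision $\eta$* runs for $R$ rounds. In round $r$, client $m$ forms a message $\varphi_r^m$ in the unit ball of a Euclidean space of any dimension. The message is an arbitrary measurable function of $m$, $\mathcal M^m$, the earlier broadcasts and the coins tossed so far. The server broadcasts $\pi_r$ with

$$
\Big\|\pi_r-\frac1M\sum_m\varphi^m_r\Big\|\le\eta .
$$

The output is a function of the broadcasts and the coins. The protocol *solves* a problem if its output has $\mathcal E\le\epsilon$ with probability at least $1/2$, for every rule that picks the errors from the problem and the past.

This is a vector-valued statistical query model [7, 13]. Some restriction of this kind is necessary: if $\eta\ll1/M$, selection can be simulated by having all clients but one send zero.

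**Definition 2.2.** In a *private protocol with noise $\sigma$*, each round uses a cohort of clients that have not yet participated. The cohort has any size and is chosen from the earlier broadcasts and the coins. Messages are formed as above, and the server broadcasts their exact sum plus $\mathcal N(0,\sigma^2I)$ noise.

### 2.1 Averaged FedMSA

Given step sizes $\alpha_0,\dots,\alpha_N$, let $H^m=(\alpha_0P^m,\alpha_1S^{m,1},\dots,\alpha_NS^{m,N})$, with mean $H$.

**Algorithm 1.** Start from $u=0$ and repeat for $Q$ epochs:

1. Broadcast the average $h$ of the vectors $H^m(u)$.
2. Each client sets $u_0^m=u$ and computes $u^m_{k+1}=u^m_k-\big(H^m(u^m_k)-H^m(u)+h\big)$ for $0\le k<K$.
3. Broadcast the average of $u^m_K-u$ and add it to $u$.

Finally, draw an epoch and an index $k<K$ uniformly. Use one more round to average $u_k^m-u$ for that epoch, and output $u$ plus this average.

With exact evaluations, the recursive estimator of FedMSA telescopes to Step 2. FedMSA uses one random client in Step 3 and outputs a random local iterate.

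### 2.2 Federated Bilevel and Compositional Optimization

The case $N=0$ is minimization of $f=\frac1M\sum_mf^m$. It is a BLO problem with outer losses $f^m(w)$ and inner loss $\frac L2\|w-x\|^2$, whose hypergradient is entirely indirect. It is also an MCO problem whose inner layers are identities. Our lower bound for finding a stationary point of $f$ therefore applies to both classes.

## 3 Convergence Analysis

**Assumption A (Regularity).** All $P^m$ and $S^{m,n}$ are $L$-Lipschitz, and $P(x,Z^*(x))=\nabla f(x)$. For some $\kappa\ge1$, each $z^{n,*}$ is well defined and $\kappa$-Lipschitz, and

$$
\langle z^n-z^{n,*}(z^{n-1}),S^n(z^{n-1},z^n)\rangle\ge (L/\kappa)\|z^n-z^{n,*}(z^{n-1})\|^2 .
$$

**Assumption B (Heterogeneity).** All $P^m-P$ and $S^{m,n}-S^n$ are $\tau$-Lipschitz, where $0<\tau\le L$.

**Assumption C (Initialization).** We have $f(0)-\inf f+L\sum_n\|z^{n,*}(0)\|^2\le\Delta$ and $\|\mathcal M^m(0)-\mathcal M(0)\|^2\le L\Delta$.

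**Theorem 3.1 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $N\ge0$, $T=L\Delta/\epsilon\ge C$, $0<\eta\le1$ and $M\ge(20T/\eta)^2$. In a dimension depending only on $T$ and $N$, every averaging protocol with precision $\eta$ that solves all problems satisfying Assumptions A–C has*

$$
R\ \ge\ \frac{c\,T}{\log\big(\frac{TL}{\tau}\log\frac e\eta\big)} .
$$

*(a) This holds even if $\|\nabla f^m-\nabla f\|\le\sqrt\epsilon/2$ everywhere, so that a stationary point of any one client is a solution.*

*(b) If $\tau/L\ge C/\sqrt T$, the bound for the full class also holds when one client may compute the final output from its own mappings and the broadcasts.*

For the next statement, take $N=0$ and choose units in which $L=\epsilon=1$. Call a protocol with exact averages *$\Gamma$-regular*, for $\Gamma\ge2$, if two conditions hold. Its messages have norm at most $\Gamma$ when all earlier broadcasts are zero. Its messages and output are $\Gamma$-Lipschitz in each earlier broadcast.

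**Corollary 3.1 (Exact averaging).** *If $T\ge C$ and $M\ge\Gamma^{CT}$, every $\Gamma$-regular protocol that solves all problems has $R\ge cT/\log\big((T/\tau)\log\Gamma\big)$. Part (b) of Theorem 3.1 also carries over.*

Algorithm 1, with gradients sent unscaled, has $\log\Gamma=O(\log T+\alpha_0K)$. With the step size $\alpha_0=O(1/(\tau K))$ of [22], it therefore needs $\Omega(T/\log(T/\tau))$ rounds for every $K$, even if it outputs a random local iterate. At $\tau=T^{-1/4}$, this excludes the $O(T^{3/4})$ rounds that an all-client extension of the FedMSA guarantee would give.

**Theorem 3.2 (Upper bound).** *Suppose Assumptions A–C hold and $T\ge1$. With suitable step sizes, rescaled messages and $K=\Theta(\log(2L/\tau))$, Algorithm 1 solves the problem in*

$$
O\Big(1+\frac{T}{\log(2L/\tau)}\Big)
$$

*rounds, for any precision $\eta\le c\tau/(LT^{3/2})$. The constants depend only on $N$ and $\kappa$.*

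**Theorem 3.3 (Polynomial dimension and privacy).** *Let $L=\kappa=3$, $\epsilon=10^{-4}$, $\tau,\sigma\in(0,1]$ and $N,M\ge3$. Put $X=N\log M/(\tau\sigma)$. There is a family of problems of dimension $X^{O(1)}$ that satisfy Assumptions A and B, in which the root of any one client's equations is a solution. Solving this family takes at least $\lfloor cN/\log X\rfloor$ rounds for*

*(a) every averaging protocol with $\eta\ge20N/\sqrt M$, where we set $\sigma=1$;*

*(b) every private protocol with noise $\sigma$.*

**Comparison with previous results:** Let $\tau/L=T^{-a}$ and $\eta=T^{-b}$ for fixed $a>0$ and $b>a+3/2$, and let $M\ge(20T/\eta)^2$. Theorems 3.1 and 3.2 show that averaging takes $\Theta(T/\log T)$ rounds, whereas selection takes $O(1+T^{1-a})$.

Theorem 3.1 also explains why analyses of averaged methods use weak convexity [12, 14]. A $\rho$-smooth function is $\rho$-weakly convex. For $\tau\le\rho\le L$, averaging thus needs $\tilde\Omega(\rho\Delta/\epsilon)$ rounds on $\rho$-weakly convex problems, so that parameter cannot be removed.

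## 4 A Two-Client Example

The instability behind these bounds already appears in the plane. Let $a:\mathbb R\to[0,1]$ be smooth and even, with $|a'|\le2$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $b$ be smooth and compactly supported, with $b(x)=x$ on $[-2,2]$. Define

$$
f^\pm(x,y)=\tfrac12x^2-a(y)b(x)+10\cos y\mp\tau xy .
$$

**Proposition 4.1.** *Let $\alpha=\alpha_0$ and $\tau$ be at most $1/100$, and let $\alpha K\ge C\log(1/\tau)$. With exact averages, every server iterate of Algorithm 1 has $\|\nabla f\|\ge3/4$.*

*Proof.* Start an epoch at $(x_0,0)$ with $|x_0|\le1/4$. The two trajectories are mirror images in $y$, and client $+$ iterates

$$
(x,y)\leftarrow(x,y)+\alpha\big(a(y)+\tau y-x,\ \ 10\sin y+a'(y)x+\tau(x-x_0)\big).
$$

While $y\in[0,4]$, we have $|x|\le5/4$, and $y$ moves by less than $0.2$ per step.

While $y\le1$, we have $x\ge x_0$, and $x-x_0\ge1/2$ after $O(1/\alpha)$ steps. So $y$ reaches $\tau$ in $O(1/\alpha)$ steps and then grows by a factor of at least $1+8\alpha$ per step. On $[1,2.2]$ it increases by at least $5\alpha$ per step, and on $[3.8,4]$ it decreases.

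Hence $y$ stays in $[2,4]$ after $O(\log(1/\tau)/\alpha)$ steps. Then $x$ contracts towards $[0,4\tau]$. The average is therefore again of the form $(x,0)$ with $|x|\le1/4$, where $\partial_xf=x-1$. ∎

Breaking the symmetry would defeat this example. The proof of Theorem 3.1 instead builds a chain whose deep parts look almost independent to different clients, so that no average reveals them.

## 5 Related Work

**Federated Optimization under Similarity.** SCAFFOLD [11] benefits from similarity on quadratics. Luo et al. [14] extend this under weak convexity, which is also how the analysis of Mime [12] controls averaging. Patel et al. [20] treat Local SGD on convex objectives. Tovmasyan et al. [24] analyze all-client and single-client variants of SCAFFOLD, with separate convex and nonconvex results. Nested problems are treated by FedNest [23] and FedMSA [22]. The lower bounds of [1, 19] split a hard chain among the clients and weaken polynomially as $\tau\to0$. In our construction every client holds an accurate copy of the whole chain.

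**Statistical Queries and Agreement.** Dagan and Feldman [6] show that interaction is necessary for learning under privacy or communication constraints. Agreement between users with similar data is central to user-level privacy [8] and replicability [9]. Our information bound follows ideas on maximal correlation [26] and common randomness [2]. We also borrow chains with soft clipping and quadratic confinement from Carmon et al. [4], and two-out-of-three restoration from von Neumann [25]. The client-by-client hybrid argument is in the spirit of Cheu and Ullman [5].

## 6 Conclusions and Discussion

On nonconvex and nested problems, similarity gives a polynomial saving in rounds when one client's iterate may be adopted. It gives only a logarithmic saving when the server sees averages alone.

Three limitations remain. The dimension in Theorem 3.1 is doubly exponential in $T$. The theorem therefore excludes dimension-free guarantees, but leaves open the dependence on $\epsilon$ in polynomial dimension for fixed $N$. Corollary 3.1 needs exponentially many clients. Finally, when $L/\tau=T^{o(1)}$, the logarithms in Theorems 3.1 and 3.2 differ.

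## Appendix A. Proof of the Lower Bound

### A.1 Auxiliary Lemmas

In both lower bounds, $V$ is a hidden random table. Each client builds its mappings from a noisy copy $W$ of $V$.

**Lemma A.1.** *Let $(V_k,W_k)$ be finitely many independent pairs, with indices split into shallow ("sh") and deep ones. Let $\varphi(W)$ take values in the unit ball of a separable Hilbert space. Suppose each deep $k$ has an event $A_k$, determined by $W_{\rm sh}$, such that*

*(i) outside $A_k$, $\varphi$ does not depend on $W_k$;*

*(ii) $\|\mathbb E[\psi(W_{\rm sh})\mid V_{\rm sh}]\|_2\le\gamma\|\psi\|_2$ for every real $\psi$ that vanishes outside $A_k$.*

*Then $\mathbb E\big\|\mathbb E[\varphi\mid V]-\mathbb E[\varphi\mid V_{\rm sh}]\big\|^2\le\gamma^2$.*

*Proof.* For fixed $W_{\rm sh}$, take the Hoeffding decomposition $\varphi=\sum_I\varphi_I(W_{\rm sh},W_I)$ over sets $I$ of deep indices. Each $\varphi_I$ has mean zero in every $W_k$ with $k\in I$, so $\sum_I\|\varphi_I\|_2^2\le1$.

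By (i), $\varphi_I$ vanishes outside $A_k$ whenever $k\in I$. For $I\neq\emptyset$, Jensen's inequality and (ii), applied coordinatewise, give

$$
\|\mathbb E[\varphi_I\mid V]\|_2\le\|\mathbb E[\varphi_I\mid V_{\rm sh},W_I]\|_2\le\gamma\|\varphi_I\|_2 .
$$

The function $\mathbb E[\varphi_I\mid V]$ depends only on $(V_{\rm sh},V_I)$ and has mean zero in each $V_k$ with $k\in I$. These functions are therefore orthogonal. The term $I=\emptyset$ is $\mathbb E[\varphi\mid V_{\rm sh}]$, and summing over the other terms proves the claim. ∎

**Lemma A.2.** *Let the clients be i.i.d. given $V$, and let $\mathcal F_0\subset\mathcal F_1\subset\cdots$ be $\sigma$-fields generated by parts of $V$. Suppose that*

$$
\mathbb E\big\|\mathbb E[\varphi\mid V]-\mathbb E[\varphi\mid\mathcal F_r]\big\|\le\gamma\tag{1}
$$

*for every $r\le R$ and every function $\varphi$ of a client's mappings that has norm at most one and is chosen $\mathcal F_{r-1}$-measurably. Then there are ideal broadcasts $\pi_r$, depending only on $\mathcal F_r$ and the coins, that all meet the precision $\eta$ with probability at least $1-R(\gamma+M^{-1/2})/\eta$.*

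*Proof.* Fix the coins. Define $\pi_r=\frac1M\sum_m\mathbb E[\varphi_r^m\mid\mathcal F_r]$, where the messages are computed from the earlier ideal broadcasts. Given $V$, these messages are independent. Their average is thus within $M^{-1/2}$ of its conditional mean in expectation. Apply (1), Markov's inequality and a union bound. ∎

We let the server send the ideal broadcasts while they meet the precision, and exact averages afterwards.

### A.2 The Hard Function

**Registers.** Fix a depth $D\ge12$ and let $\mathcal R_0=[9^D]$. For $1\le j\le D$, a *register* $s\in\mathcal R_j$ is an ordered triple $(s_1,s_2,s_3)$ of *parents* in $\mathcal R_{j-1}$ that are built from disjoint subsets of $\mathcal R_0$. Write $\mathbb E_j$ for the average over $s\in\mathcal R_j$.

By symmetry, each parent of a uniform register is uniform. Three independent uniform registers of level $j-1$ are disjoint with probability at least $1-3\cdot9^{j-1}/9^D\ge2/3$.

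**Atoms and keys.** A register of level $0$ has one *atom*. At higher levels, a *key* of $s$ is a triple $k=(s,a,a')$, where $a$ and $a'$ are atoms of $s_i$ and $s_{i'}$ for some $i<i'$. An *atom* of $s$ is a pair $(k,l)$ with $l\in\{0,\frac18,\dots,\frac78\}$.

The *ancestors* of $(k,l)$ are itself and the ancestors of $a$ and $a'$. Atoms of level $0$ have none. An atom of level $j$ has $2^{j-i}$ ancestors of level $i\ge1$. By disjointness they lie in distinct registers, so their keys are distinct.

**Tables.** A table $w$ assigns a point $w_k\in\mathbb R/\mathbb Z$ to each key. Let $|\cdot|$ denote distance on this circle. Let $\operatorname{def}(a)$ be the maximum of $|l-w_k|$ over the ancestors $(k,l)$ of $a$, or $0$ if there are none. For an atom $a$ of level $j$, and for any atom $(k,l)$, put

$$
g(a)=\big[D+j-8D\operatorname{def}(a)\big]_0^1,\qquad p(k,l)=\cos(4\pi|l-w_k|)\,\mathbf 1\{|l-w_k|\le\tfrac18\},
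$$

where $[\cdot]_0^1$ truncates to $[0,1]$. The vector $p(k,\cdot)$ is nonnegative, has unit norm, and is $4\pi$-Lipschitz in $w_k$. For $k=(s,a,a')$, the definitions give

$$
g(a),\,g(a'),\,p(k,l)>0\ \Longrightarrow\ g(k,l)=1,\qquad\qquad \operatorname{def}(a)\ge\tfrac14\ \Longrightarrow\ g(a)=0 .\tag{2}
$$

**The function.** The variable $x$ has a block $x_s$ for each register of positive level, with one coordinate per atom. We use the Euclidean norm $\|x\|^2=\sum_j\mathbb E_j\|x_s\|^2$.

Fix a smooth $\chi$ with $\chi(t)=t$ on $[0,1]$, $0\le\chi'\le1$, and $\chi=2$ on $[3,\infty)$. The clipping map $\operatorname{cl}(v)=\chi(\|v\|)v/\|v\|$ is $1$-Lipschitz and bounded by $2$. Its first three derivatives are bounded independently of the dimension. Put $y_s=1$ at level $0$. At other levels, with $\odot$ the coordinatewise product, put

$$
y_s=\operatorname{cl}\big(g\odot 64\operatorname{cl}(x_s/64)\big),\qquad t_s(k,l)=p(k,l)\,y_{s_i}(a)\,y_{s_{i'}}(a').
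$$

Then $\|t_s\|^2=\sum_{i<i'}\|y_{s_i}\|^2\|y_{s_{i'}}\|^2\le7^2$. With $v^\pm=\max(\pm v,0)$ and $B=2^{17}$, define

$$
F_w(x)=\sum_{j=1}^D\mathbb E_j\Big[\tfrac14\|x_s\|^2+\tfrac B2\|x_s^-\|^2-\langle y_s,t_s\rangle\Big].
$$

**Lemma A.3 (Regularity).** *We have $F_w(0)=0$ and $F_w\ge-14D$. For an absolute constant $C_0\ge1$, $\nabla F_w$ is $C_0$-Lipschitz. Both the supremum and the Lipschitz constant of $\nabla F_w-\nabla F_{w'}$ are at most $C_0D^2\max_k|w_k-w'_k|$.*

*Proof.* The first claim follows from $|\langle y_s,t_s\rangle|\le14$.

View $\langle y_s,t_s\rangle$ as a function of at most four blocks of $x$, of $g$ in the supremum norm, and of $p$ in the norm $\max_k\|p(k,\cdot)\|$. It is a composition of clipping maps and multilinear maps of bounded norm, and the multilinear maps are evaluated at bounded arguments. Its joint derivatives up to order three are therefore bounded by an absolute constant.

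Changing $w$ by $\delta$ changes $g$ by at most $8D\delta$ and $p$ by at most $4\pi\delta$. The gradient and Hessian of each term thus change by $O(D\delta)$. For any direction $v$, uniformity of the parents gives

$$
\sum_j\mathbb E_j\Big[\|v_s\|^2+\sum_i\|v_{s_i}\|^2\Big]\le4\|v\|^2 .
$$

Summing the terms therefore costs a factor $4$ for Hessians and a factor $2\sqrt D$ for gradients. ∎

Write $G_s$ for the blocks of $\nabla F_w(x)$, so that $\|\nabla F_w(x)\|^2=\sum_j\mathbb E_j\|G_s\|^2$. Call $s$ *active* if $\|y_s\|\ge1$.

**Lemma A.4 (Stationary points).** *If $\mathbb E_j\|G_s\|\le1/100$ for all $j$, then at least $9/10$ of the registers at every level are active.*

*Proof.* Let $Y_s$ be the Jacobian of $y_s$ in $x_s$, so $\|Y_s\|\le1$. Then

$$
G_s=\tfrac12x_s-Bx_s^--Y_s^\top(t_s+b_s),
$$

where $b_s$ comes from the next level and vanishes at level $D$. A register $s\in\mathcal R_j$ is a parent of $3|\mathcal R_{j+1}|/|\mathcal R_j|$ registers $s'$, each of which has two other parents $s''$. So $b_s$ is six times an average of terms $\mathcal B(y_{s'},y_{s''})$, where each $\mathcal B$ is bilinear with nonnegative coefficients and norm at most one. In particular, $\|t_s+b_s\|\le7+24=31$.

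Taking inner products of $G_s$ with $x_s$ and with $-x_s^-$ gives

$$
\tfrac12\|x_s\|\le31+\|G_s\|,\qquad B\|x_s^-\|\le31+\|G_s\| .\tag{3}
$$

Each coordinate of $y_s$ is that of $x_s$ times a number in $[0,1]$. Hence $\mathbb E_j\|y_s^-\|\le32/B=2^{-12}$.

Nonnegativity of the coefficients gives $\|\mathcal B(y,y')^-\|\le2\|y^-\|+2\|y'^-\|$ when $\|y\|,\|y'\|\le2$. The vector $t_s$ is a sum of three bilinear terms of the same kind. For uniform $s$, each register appearing in these terms is uniform at its level. Therefore

$$
\mathbb E_j\big[\|t_s^-\|+\|b_s^-\|\big]\le(3+6)\cdot4\cdot2^{-12}\le1/100 .\tag{4}
$$

Suppose that $s$ is inactive and has two active parents. We claim that

$$
\|G_s\|+\|t_s^-\|+\|b_s^-\|\ge\tfrac12 .\tag{5}
$$

We may assume $\|G_s\|\le1$ and $\|t_s^-\|<1$. By (3), $\|x_s\|\le64$. Since also $\|y_s\|<1$, neither clipping acts, so $y_s=g\odot x_s$ and $Y_s=\operatorname{diag}(g)$.

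The active parents give $\|t_s\|\ge1$, so $v=t_s^+/\|t_s^+\|$ is defined. By (2), $g=1$ on the support of $v$. Thus $Y_sv=v$ and $\langle x_s,v\rangle=\langle y_s,v\rangle<1$. It follows that

$$
\|G_s\|\ge-\langle G_s,v\rangle\ge-\tfrac12+\|t_s^+\|-\|b_s^-\|\ge\tfrac12-\|t_s^-\|-\|b_s^-\|,
$$

which is (5).

By (4) and Markov's inequality, (5) holds for at most a $0.04$ fraction of each level. Let $\mu_j$ be the inactive fraction at level $j$, so $\mu_0=0$. The fraction of registers with at least two inactive parents is at most $\frac32\cdot3\mu_{j-1}^2$. Hence $\mu_j\le4.5\mu_{j-1}^2+0.04$, and $\mu_j\le0.1$ by induction. ∎

Now let $V$ be a uniformly random table. Obtain $W$ by adding independent noise, uniform on $[-\delta,\delta]$, to each entry, where $\delta\le1/10$. Fix $J\ge1$ and let $\mathcal F_r$ be generated by the entries of $V$ at levels up to $rJ$.

**Lemma A.5 (One round).** *For functions $\varphi$ of $F_W$, inequality (1) holds with $\gamma=\exp(-\delta^22^J)$.*

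*Proof.* Condition on $\mathcal F_{r-1}$ and put $i=(r-1)J+1$. Call a key deep if its level exceeds $rJ$. For a deep key $k=(s,a,a')$, let $A_k$ be the event that $|l'-W_{k'}|<1/4$ for all level-$i$ ancestors $(k',l')$ of $a$ and $a'$. This event confines at least $2^J$ distinct entries to half-circles.

Outside $A_k$, every atom that has an ancestor with key $k$ has $g=0$ by (2), whatever the value of $W_k$. In particular $y_s(k,\cdot)=0$, so $p(k,\cdot)$ plays no role. Thus $F_W$ does not depend on $W_k$, which is condition (i) of Lemma A.1.

On one entry of level $i$, conditional expectation is convolution with the noise. Its Fourier multipliers at frequencies $n\ne0$ satisfy $|\sin(2\pi n\delta)/(2\pi n\delta)|\le1-4\delta^2$. If $\psi$ is supported on a half-circle, then $|\hat\psi(0)|^2\le\frac12\|\psi\|_2^2$. Restricted to such functions, the convolution therefore has squared norm at most $1-2\delta^2$.

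Operator norms multiply under tensor products, and all other factors are contractions. This gives condition (ii). ∎

### A.3 Proof of Theorem 3.1

It suffices to treat $N=0$, since we can add scalar sequences with $S^{m,n}=Lz^n$. Put

$$
D=\Big\lfloor\frac{T}{10^6C_0}\Big\rfloor,\qquad\delta=\frac{\tau}{800C_0LD^2},\qquad J=\Big\lceil\log_2\Big(\delta^{-2}\log\frac{20T}\eta\Big)\Big\rceil .
$$

Then $J=O\big(\log(\frac{TL}\tau\log\frac e\eta)\big)$. We show that a protocol with $RJ\le D/2$ fails. By Lemmas A.2 and A.5, it receives the ideal broadcasts with probability at least $0.9$.

**Part (a).** Draw noisy copies $W^1,\dots,W^M$ independently given $V$. With $\lambda=200\sqrt\epsilon$, let

$$
f^m(x)=\frac{\lambda^2C_0}{L}\,F_{W^m}\Big(\frac{Lx}{\lambda C_0}\Big).
$$

By Lemma A.3, Assumptions A–C hold and $\|\nabla f^m-\nabla f\|\le\sqrt\epsilon/2$. After rescaling, any solution $x$ satisfies $\|\nabla F_V(x)\|\le\frac1{200}+\frac1{800}=\frac1{160}$. Lemma A.4 then gives $\mathbb E_D\|y_s\|^2\ge0.9$, where $y_s$ is computed from $V$.

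The output under the ideal broadcasts is independent of the entries of $V$ at level $D-5$. Each atom of level $D$ has $32$ ancestors there, with distinct keys. By (2), it has $g>0$ with conditional probability at most $2^{-32}$.

Since $\|64\operatorname{cl}(x_s/64)\|\le2^7$, the expectation of $\mathbb E_D\|y_s\|^2$ is at most $2^{-18}$. The success probability, averaged over the problem, is thus at most $0.1+2^{-17}<1/2$.

**Part (b).** We add a term that no single client can predict. Introduce a second variable $\omega$ with the same block structure. For a vector $\xi$ with one entry in $[-1,1]$ per atom, define

$$
\tilde F_{w,\xi}(x,\omega)=F_w(x)+\sum_j\mathbb E_j\Big[\tfrac12\|\omega_s\|^2-\theta\langle\operatorname{cl}(\omega_s),\xi\odot y_s\rangle\Big],\qquad\theta=c'\tau/L,
$$

where $c'$ is a small absolute constant. Draw $\Xi(a)\in\{\pm\frac12\}$ uniformly and independently. Client $m$ receives independent signs $\xi^m(a)\in\{\pm1\}$ with mean $\Xi(a)$, and it holds $\tilde F_{W^m,\xi^m}$ rescaled as above.

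For fixed $\xi$, Lemma A.3 holds for $\tilde F$ with lower bound $-15D$, provided $C_0$ was chosen large enough. Changing $\xi$ changes the Hessian and each gradient block by $O(\theta)$, and it leaves the gradient at the origin unchanged. So Assumptions A–C hold.

Regard $\Xi(k,\cdot)$ and $\xi(k,\cdot)$ as parts of the entries of key $k$. Lemma A.5 still holds, because $y_s(k,\cdot)=0$ outside $A_k$.

Let $\bar\xi=\frac1M\sum_m\xi^m$. Since $\tilde F$ is affine in $\xi$, a solution satisfies $\|\nabla\tilde F_{V,\bar\xi}\|\le1/160$. The blocks of $\nabla F_V(x)$ then satisfy $\mathbb E_j\|G_s\|\le1/160+O(\theta)\le1/100$. By Lemma A.4, nine tenths of every level are active.

Consider the output under the ideal broadcasts. Condition on the coins, on $V$, on $\Xi$ at levels up to $D/2$, and on the data of the client that produces the output. This fixes $x$, $\omega$ and all $y_s$, and we may assume that nine tenths of every level are active.

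Above level $D/2$, the entries of $\bar\xi$ remain independent. Each has variance at least $(1-1/M)^2\cdot\frac3{16}\ge\frac18$.

Let $\tilde G_s$ be the $\omega_s$-block of $\nabla\tilde F_{V,\bar\xi}$ for an active $s$ above level $D/2$. If $\|\omega_s\|\ge3\theta$, then $\|\tilde G_s\|\ge\theta$. Otherwise $\tilde G_s=\omega_s-\theta\bar\xi\odot y_s$, which has norm at most $5\theta$ and mean square at least $\theta^2/8$.

The variables $\min(\|\tilde G_s\|^2/\theta^2,25)$ are therefore independent, with means at least $1/8$. Their sum with weights $1/|\mathcal R_j|$ has mean at least $D/20$ and variance $O(D)$. By Chebyshev's inequality, $\|\nabla\tilde F_{V,\bar\xi}\|^2\ge\theta^2D/40$ with probability at least $0.9$.

This exceeds $1$ when $\tau/L\ge C/\sqrt T$. The success probability is thus at most $0.2$. ∎

### A.4 Proof of Corollary 3.1

We may assume $R\le T$. In the exact run, $1+\sum_{i\le r}\|\pi_i\|$ grows by a factor of at most $1+\Gamma$ per round. All messages therefore have norm at most $(1+\Gamma)^R$.

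Now perturb every average by at most $\nu=(1+\Gamma)^{-R}$. The total deviation $E_r$ of the first $r$ broadcasts satisfies $E_r\le(1+\Gamma)E_{r-1}+\nu$. So the messages and the output move by at most $\Gamma E_R\le1$, and a successful output still has $\|\nabla f\|\le2$.

Dividing the messages by $2(1+\Gamma)^R$ gives an averaging protocol for $\epsilon=4$ with precision $\eta=\frac12(1+\Gamma)^{-2R}$. Apply Theorem 3.1. ∎

## Appendix B. Proof of Theorem 3.2

Rescale so that $L=\epsilon=1$ and $\Delta=T$. Constants in this section depend only on $N$ and $\kappa$. Following [21], put

$$
e_n=z^n-z^{n,*}(z^{n-1}),\qquad\mathbb W(u)=f(x)-\inf f+\sum_n\|e_n\|^2 .
$$

Assumption A gives $\|S^n\|\le\|e_n\|$ and $\|P(u)-\nabla f(x)\|^2\le C\sum_n\|e_n\|^2$. It also shows that $\nabla f$, each $e_n$ and $\sqrt{\mathcal E}$ are $C$-Lipschitz. For step sizes at most one, $\|H(u)\|^2\le C\mathcal E(u)$.

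**Lemma B.1.** *There are constant step sizes such that $\mathbb W(u-H(u)+v)\le\mathbb W(u)-c\,\mathcal E(u)+C\|v\|^2$ for all $u$ and $v$.*

*Proof.* First let $v=0$, and write $S^0=P$. For $\alpha_n\le1/\kappa$, monotonicity gives $\|e_n-\alpha_nS^n\|\le(1-\frac{\alpha_n}{2\kappa})\|e_n\|$. The target $z^{n,*}$ moves by at most $\kappa\alpha_{n-1}\|S^{n-1}\|$. By convexity of the square, the new residual satisfies

$$
\|e_n^{\rm new}\|^2\le\Big(1-\frac{\alpha_n}{2\kappa}\Big)\|e_n\|^2+\frac{2\kappa^3\alpha_{n-1}^2}{\alpha_n}\|S^{n-1}\|^2 .
$$

Take $\alpha_N=1/\kappa$, and $\alpha_{n-1}=\alpha_n/(8\kappa^4)$ for $n\ge2$. For such $n$, the last term is at most $\frac{\alpha_{n-1}}{4\kappa}\|e_{n-1}\|^2$. For small $\alpha_0$, we also have

$$
f(x-\alpha_0P)\le f(x)-\tfrac{\alpha_0}2\|\nabla f(x)\|^2+C\alpha_0\sum_n\|e_n\|^2 .
$$

Adding these inequalities and taking $\alpha_0$ small enough proves the case $v=0$.

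Adding $v$ changes $\mathbb W$ by at most $C\sqrt{\mathcal E(u)}\,\|v\|+C\|v\|^2$. Young's inequality completes the proof. ∎

Suppose every unscaled average has error at most $\nu$. In an epoch starting at $u$, compare the clients with the centralized sequence $u_0=u$, $u_{k+1}=u_k-H(u_k)$. Assumption B gives

$$
\|u^m_{k+1}-u_{k+1}\|\le C\|u_k^m-u_k\|+C\tau\|u_k-u\|+\nu .
$$

Also $\|u_k-u\|\le C^k\sqrt{\mathcal E(u)}$. For $k\le K$, the server's estimate $\bar u_k$ of the mean local iterate therefore satisfies

$$
\|\bar u_k-u_k\|\le C_1^K\big(\tau\sqrt{\mathcal E(u)}+\nu\big),
$$

and the term with $\tau$ is absent when $K=1$.

Fix a small constant $c_2$. Choose $\nu=\sqrt{c_2}\,C_1^{-K}$ and $K=\max\{1,\lfloor c_1\log(1/\tau)\rfloor\}$. Take $c_1$ so small that $K\ge2$ implies $C_1^{2K}\tau\le c_2/K$. Then

$$
\|\bar u_k-u_k\|^2\le2c_2\big(\mathcal E(u)/K+1\big).\tag{6}
$$

Apply Lemma B.1 along $(u_k)$, with $v=\bar u_K-u_K$ in the last step. For small $c_2$, this gives

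$$
\mathbb W(\bar u_K)\le\mathbb W(u)-\frac c2\sum_{k<K}\mathcal E(u_k)+Cc_2 .
$$

The sum of $\mathcal E(u_k)$ over all epochs and all $k<K$ is thus at most $C(T+c_2Q)$. By (6) and the Lipschitz property of $\sqrt{\mathcal E}$, the output has expected error at most $CT/(KQ)+Cc_2$.

This is at most $1/2$ for small $c_2$ and $Q=\lceil C'T/K\rceil$. By Markov's inequality, the problem is solved in $2Q+1$ rounds.

It remains to bound the messages. Every $\mathcal E(u_k)$ is $O(T)$, so all iterates lie within $O(KT^{3/2})$ of the origin. By Assumptions B and C, all messages also have norm $O(KT^{3/2})$. After rescaling, precision $\nu/(CKT^{3/2})\ge c\tau T^{-3/2}$ suffices. ∎

## Appendix C. Proof of Theorem 3.3

For a large absolute constant $C$, put

$$
h=\lceil(CX)^{12}\rceil,\qquad\delta=h^{-1/4},\qquad J=\lceil4\log_2h\rceil,\qquad\Lambda=2^J,\qquad D=\lfloor N/(J+1)\rfloor .
$$

We show that $R<D$ rounds do not suffice.

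### C.1 Auxiliary Lemma

For each stage $t\le D$, a table $w$ has an entry $w_{t,k}\in\mathbb R^h$ for every $k\in\mathbb Z^{(t-1)h}$ with $\|k\|_\infty\le\Lambda^{D+1}$. Stage $1$ has a single entry. With $\chi_0(s)=\cos(\pi s/2)\mathbf 1\{|s|\le1\}$, define

$$
p_t(z)=\sum_kw_{t,k}\prod_i\chi_0(z_i/h^2-k_i),\qquad z\in\mathbb R^{(t-1)h}.
$$

Call a random table *standard* if its entries are independent $\mathcal N(0,I/h)$. Since $\sum_{j\in\mathbb Z}\chi_0(s-j)^2=1$, a standard table has $p_t(z)\sim\mathcal N(0,I/h)$ whenever $\|z\|_\infty\le h^2\Lambda^{D+1}$. For such $z$ and any $v$, multiplying the maximal density by the volume of a ball gives

$$
\Pr\big(\|p_t(z)-v\|\le\tfrac14\big)\le(\sqrt e/4)^h\le2^{-h}.\tag{7}
$$

**Lemma C.1.** *For some $\beta=O(D\sqrt{\log h})$, $\beta\ge1$, a standard table is good with probability at least $1-e^{-h}$. Here good means that every $p_t$ is bounded by $\beta$ and is $(1/h)$-Lipschitz.*

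*Proof.* Put $n=(t-1)h$. On a lattice cell, $p_t$ is multilinear in the pairs $(\cos\theta_i,\sin\theta_i)$, where $\theta_i=\frac\pi2(z_i/h^2-k_i)$. Extend this expression periodically to all $\theta$.

Differentiation in $\theta_i$ shifts $\theta_i$ by $\pi/2$, so every partial derivative is bounded by the supremum of the function. The supremum is therefore at most twice the maximum over a grid of mesh $1/(2n)$.

Over all stages and cells there are $\exp(O(D^2h\log h))$ grid points. The value at each is a centered Gaussian with covariance at most $I/h$. Gaussian concentration and a union bound give the bound $\beta$. The Lipschitz constant is then at most $2\beta\sqrt{Dh}/h^2\le1/h$. ∎

### C.2 The Hard Problems

From now on write $z=(z_1,\dots,z_{t-1})$ in blocks of length $h$. For $s<t$, define

$$
\rho_{t,s}(z)=\big\|\Lambda^{s-t}z_s-p_s(\Lambda^{s-t}z_{<s})\big\|,\qquad\rho_t=\max_{s<t}\rho_{t,s},\qquad q_t=[2-10\rho_t]_0^1\;p_t ,
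$$

with $\rho_1=0$. These functions satisfy

$$
\rho_{t,r}(z)=\rho_{s,r}(\Lambda^{s-t}z_{<s})\qquad(r<s\le t).\tag{8}
$$

For a good table, $\rho_{t,s}$ is $(2/\Lambda)$-Lipschitz and $q_t$ is $(2/h)$-Lipschitz.

Let $V,U^1,\dots,U^M$ be independent standard tables, and let $W^m=\sqrt{1-\delta^2}\,V+\delta U^m$. Client $m$ has $P^m=x\in\mathbb R$ and $S^{m,n}=z^n-G^m_n(z^{n-1})$.

Stage $t$ consists of one map $G^m_n(z)=(z,q_t^{W^m}(z))$ followed by $J$ maps $G_n^m(z)=2z$. The first map ignores $x$ and returns $q_1^{W^m}$. Any remaining sequences are scalar, with $G^m_n=0$.

The table $W^m-V$ is a standard table multiplied by at most $2\delta$. With probability at least $0.99$, these standard tables, $V$ and all $W^m$ are good. On this event,

$$
\sup_z\|q_t^{W^m}(z)-q_t^V(z)\|\le22\delta\beta^2\le10^{-4}/\sqrt D .
$$

Assumptions A and B then hold, since $4/h\le\tau$. Moreover, the root of any client's equations has $\mathcal E\le\epsilon$.

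Take any solution on this event, and let $\zeta_t$ be its input to stage $t$, with $\zeta_{D+1}$ the output of stage $D$. All residuals are at most $1/300$, so

$$
\|\zeta_{t+1}/\Lambda-(\zeta_t,q^V_t(\zeta_t))\|\le1/100 .
$$

We claim that $\rho_t^V(\zeta_t)\le1/20+t/\Lambda\le1/10$. If this holds for $t$, then $q_t^V(\zeta_t)=p_t^V(\zeta_t)$, so $\rho^V_{t+1,t}(\zeta_{t+1})\le2/100$. By (8), each older term grows by at most $1/\Lambda$. This proves the claim by induction.

Since also $\|\zeta_{t+1}\|_\infty\le\Lambda(\|\zeta_t\|_\infty+\beta+1)$, every solution satisfies

$$
\|\zeta_{D+1}\|_\infty\le\Lambda^{D+1},\qquad\rho^V_{D+1,D}(\zeta_{D+1})\le\tfrac14 .\tag{9}
$$

By (7), an output that is independent of stage $D$ of $V$ satisfies (9) with probability at most $2^{-h}$.

### C.3 The Round Bound

Let $\mathcal F_r$ be generated by the first $r$ stages of $V$. We first prove (1) with $\gamma=2\cdot2^{-\sqrt h/4}$. Messages may be defined as zero on mappings outside the protocol's domain.

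Condition on $\mathcal F_{r-1}$, and call an entry deep if its stage is $t>r$. Put $A_{t,k}=\{\rho^W_{t,r}(h^2k)\le1/4\}$. This event depends only on stage $r$ of $W$, and it has probability at most $2^{-h}$ by (7). Obtain $W^\circ$ from $W$ by setting to zero every deep entry whose event fails.

If $W$ is good, then $q_t^{W^\circ}=q_t^W$ for all $t$. This is clear for $t\le r$. For $t>r$, both sides vanish where $\rho_{t,r}(z)\ge1/5$.

At any other $z$, the value $q_t(z)$ uses a deep entry $(s,k)$ only if $h^2k$ is within $h^2\sqrt{Dh}\le h^3$ of $\Lambda^{s-t}z_{<s}$. By (8), such an entry has $\rho_{s,r}(h^2k)\le1/5+2h^3/\Lambda\le1/4$. So it was not set to zero.

Any function of $q^{W^\circ}$ satisfies condition (i) of Lemma A.1. For condition (ii), we use Gaussian hypercontractivity [18, Chapter 11]: for $\varrho$-correlated standard Gaussian vectors, conditional expectation is a contraction from $L^{1+\varrho^2}$ to $L^2$. Apply this to stage $r$, with $\varrho^2=1-\delta^2$. If $\psi$ vanishes outside $A_{t,k}$, Hölder's inequality gives

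$$
\|\psi\|_{2-\delta^2}\le2^{-h\delta^2/4}\|\psi\|_2 .
$$

Conditional expectation on the earlier stages is a contraction, so (ii) holds with constant $2^{-\sqrt h/4}$. Returning from $W^\circ$ to $W$ adds at most $4e^{-h}$ to the left side of (1). This proves (1).

**Part (a).** We have $\gamma\le M^{-1/2}\le\eta/(20N)$. By Lemma A.2, with probability at least $0.9$ the output equals one that is independent of stage $D$. So (9) holds with probability at most $0.1+2^{-h}$. A protocol that solved every good problem would achieve at least $0.99/2$, a contradiction.

**Part (b).** Define an ideal run in which every participant in round $r$ uses a fresh table drawn from the law of $W$ given $\mathcal F_r$. The ideal history before round $r$ is generated from $\mathcal F_{r-1}$ and independent randomness. In particular, the ideal output is independent of stage $D$.

For a message $\varphi$, let $\Psi$ be the density of $\mathcal N(\varphi,\sigma^2I)$ relative to $\mathcal N(0,\sigma^2I)$. In $L^2(\mathcal N(0,\sigma^2I))$ it has norm at most $e^{1/(2\sigma^2)}$.

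Fix $V$ and the history. Replacing one real participant by an ideal one changes the law of its message plus the noise, in total variation, by at most

$$
\big\|\mathbb E[\Psi\mid V]-\mathbb E[\Psi\mid\mathcal F_r]\big\| .
$$

The other participants are fresh and conditionally independent, so adding their messages cannot increase this distance. By (1), its expectation over $V$ and the ideal history is at most $\gamma e^{1/(2\sigma^2)}$.

Summing over participants and rounds, the real and ideal joint laws of $V$ and the output differ by at most $RM\gamma e^{1/(2\sigma^2)}\le0.1$. We conclude as in part (a). ∎

**Remark.** The fixed-point maps can be given Lipschitz Jacobians, as assumed in [22]. Convolve each $q_t$ with $\mathcal N(0,I)$. This operation depends only on $q_t$, preserves its Lipschitz bound, and moves it by at most $2\sqrt{D/h}$. The proof is otherwise unchanged.
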